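# Gradient Boosted Binary Histogram Ensembles Are Minimax Optimal after $(\log n)^{(d-1)/2}$ Iterations, and Not Before

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gradient boosted binary histogram ensemble (GBBHE) of Hang, Huang, Cai, Yang and Lin in dimension $d\ge2$. We prove that the algorithm attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ in $C^{0,\alpha}$, with no logarithmic loss. In $C^{1,0}$ this gives $n^{-2/(2+d)}$, where the rate obtained by those authors is $n^{-1/(2+d\log2)}$. A number of iterations of order $(\log n)^{(d-1)/2}$ suffices. This order is also necessary, whatever the depth, the ensemble size and the learning rate $\rho\in(0,1]$. For fewer iterations we determine the factor lost, up to a constant in its exponent. Finally, we show that without the random rotation no such iteration budget gives the minimax rate in general.

## 1 Introduction

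Gradient boosting (Friedman, 2001) builds a regressor by fitting simple learners to residuals, one after another. Since the iterations are sequential, it is attractive to fit a whole ensemble in parallel at each iteration and to iterate only a few times; see Breiman (2001) and Ghosal and Hooker (2018). The GBBHE of Hang et al. (2021) is a method of this kind. Its base learners are centered random trees (Biau, 2012) grown after a random rotation (Blaser and Fryzlewicz, 2016).

Hang et al. analyze a penalized least squares version of GBBHE under the uniform design. Their asymptotic rates are

$$n^{-\frac{1-4^{-\alpha}}{2(1-4^{-\alpha})+d\log2}}\ \text{ in } C^{0,\alpha},\qquad n^{-\frac1{2+d\log2}}\ \text{ in } C^{1,0}.$$

For a single centered forest and Lipschitz targets, Klusowski (2021) found the sharp exponent, which is close to $1/(1+d\log2)$. All these rates are polynomially slower than the minimax rate of Stone (1982). The obstruction for such trees is that their cells are typically very elongated (Bettinger et al., 2026). Known optimal forests avoid it by changing the splitting rule (Mourtada et al., 2020; Zhang et al., 2024).

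We show that boosting overcomes the obstruction with the splitting rule left as it is, and we find how many iterations this takes. The contributions are the following.

*(i)* The iterates of the GBBHE algorithm attain the exact minimax rate in $C^{0,\alpha}$ and $C^{1,0}$ after order $(\log n)^{(d-1)/2}$ iterations. The design need not be uniform, and the noise needs only a bounded conditional variance.

*(ii)* No tuning attains this rate with $o((\log n)^{(d-1)/2})$ iterations. We give upper and lower bounds of the same form for all smaller budgets.

*(iii)* Without rotation, the algorithm can lose a power of $\log n$ even when it is allowed $(\log n)^d$ iterations.

Section 2 describes the algorithm, Section 3 states the theorems, and Section 4 discusses them. Section 5 contains the error analysis and Section 6 the proofs.

## 2 Methodology

### 2.1 Notations

Fix $d\ge2$ and $\alpha\in(0,1]$, and put

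$$\beta=\frac{2\alpha}{2\alpha+d},\qquad L=\log n,\qquad T_*=L^{(d-1)/2}.$$

We write $|\cdot|$ for the Euclidean norm and for volume, and $\|\cdot\|$ for the norm of $L_2(\mathbb R^d)$. The Fourier transform is $\mathcal F$. Let $e_\xi(x)=e^{i\langle\xi,x\rangle}$, $\Delta_yg=g(\cdot+y)-g$ and $\mathbf 1=(1,\dots,1)$.

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $d$, $\alpha$, the design distribution, the noise level and the constants in the hypotheses. Throughout, $n$ is sufficiently large.

### 2.2 Least Square Regression

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $Y=f(X)+\varepsilon$ and $\mathbb E[\varepsilon\mid X]=0$. The law $\mu$ of $X$ is supported on a subset $\mathcal X$ of the closed unit ball. Let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$ and $\|\cdot\|_n$ the empirical $L_2$ norm. The excess risk of a regressor $F$ is $\|F-f\|_\mu^2$. Functions on $\mathcal X$ are extended by zero unless stated otherwise.

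### 2.3 Binary Histogram for Regression

Draw $R$ from the Haar measure on $SO(d)$. Starting from $[-1,1]^d$, repeat the following step $p$ times: halve every current cell along its own independent, uniformly chosen coordinate. The preimages under $R$ of the resulting $2^p$ boxes form a *rotated binary histogram*. We write $A(x)$ for the cell containing $x$, and $N(A)$ for the number of sample points in $A$.

Given values $v_i$ at the points $X_i$, let $\hat Pv(x)$ be their mean over $A(x)$, or zero if $N(A(x))=0$. Evaluated at the sample points, $\hat P$ is an orthogonal projection of $\mathbb R^n$.

### 2.4 Gradient Boosted Binary Histogram Ensemble

Let $\hat S_1,\hat S_2,\dots$ be averages of $K$ operators $\hat P$ each. All histograms are independent of each other and of the data. For a learning rate $\rho\in(0,1]$, GBBHE computes

$$F_0=0,\qquad F_t=F_{t-1}+\rho\,\hat S_t(Y-F_{t-1}),\quad t=1,\dots,T.\tag{1}$$

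This is Algorithm 3 of Hang et al. (2021) with untruncated cell means. *GBBHE without rotation* is the same algorithm with $R=I$.

## 3 Theoretical Results

### 3.1 Fundamental Assumption

We assume throughout that $\mathcal X$ is a convex body, that $\mu$ has a density which is Lipschitz and bounded away from zero on $\mathcal X$, and that $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$. After scaling, this includes the uniform design on $[-1/\sqrt d,1/\sqrt d]^d$ used by Hang et al. Define

$$\mathcal H^\alpha=\{f:\ |f|\le1,\ |f(x)-f(x')|\le|x-x'|^\alpha\text{ on }\mathcal X\},\qquad \mathcal E=\sup_{f\in\mathcal H^\alpha}\mathbb E\|F_T-f\|_\mu^2 .$$

Other balls of $C^{0,\alpha}$ reduce to this one by rescaling $Y$. The space $C^{1,0}$ of differentiable functions with bounded gradient is contained in $C^{0,1}$. Our lower bounds use only smooth targets, so all results for $\alpha=1$ hold in $C^{1,0}$ as well.

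The effect of the number of iterations is described by

$$\Gamma(T)=\frac LT\quad(d=2),\qquad \Gamma(T)=\max\Big\{\frac LT,\ \Big(\frac{T_*}T\Big)^{1/(d-2)}\Big\}\quad(d\ge3).$$

### 3.2 Convergence Rates for GBBHE in $C^{0,\alpha}$ and $C^{1,0}$

**Theorem 1.** *Let $2^p\asymp n^{1-\beta}$, $K\ge n^{\beta/2}$ and $\rho=1$. Let $T\asymp T_*$, and if $d=2$ suppose also that $T\ge C_0T_*$ for a sufficiently large constant $C_0$. Then*

$$\mathcal E\lesssim n^{-2\alpha/(2\alpha+d)} .$$

*With the same $p,K,\rho$ and any $1\le T\lesssim T_*$, we have $\mathcal E\lesssim n^{-\beta}e^{C\Gamma(T)}$.*

**Remark (Convergence rate).** The first bound is minimax optimal (Stone, 1982). In $C^{1,0}$ it raises the exponent from $1/(2+d\log2)$ to $1/(1+d/2)$.

### 3.3 Lower Bound for GBBHE

**Theorem 2.** *Let $\mathbb E[\varepsilon^2\mid X]=\sigma^2>0$. Let $1\le T\le T_*$, and if $d=2$ suppose also that $T\le c_0T_*$ for a sufficiently small constant $c_0$. Then, uniformly in $p\ge1$, $K\ge1$ and $\rho\in(0,1]$,*

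$$\mathcal E\gtrsim n^{-\beta}e^{c\Gamma(T)} .$$

**Remark (Effect of the number of iterations).** In the range of Theorem 2, the best worst-case risk is, up to constant factors, $n^{-\beta}\exp(\Theta(\Gamma(T)))$. The rate $n^{-\beta+o(1)}$ is therefore attainable exactly when $T\to\infty$. The rate $n^{-\beta}$ requires $T\gtrsim T_*$, however large the ensembles are. In the plane the transition is abrupt: the loss falls from $\exp(\Theta(\sqrt{\log n}))$ to a constant while $T$ grows by a constant factor.

### 3.4 Lower Bound for GBBHE without Rotation

A dyadic cube of generation $j$ is a cell obtained from $[-1,1]^d$ by halving every coordinate $j$ times.

**Theorem 3.** *Let $\mu$ be uniform on a dyadic cube contained in the unit ball, and let $\mathbb E[\varepsilon^2\mid X]=\sigma^2>0$. Uniformly in $p,K\ge1$, $\rho\in(0,1]$ and $T\le L^d$, GBBHE without rotation satisfies*

$$\mathcal E\gtrsim\big((\log n)^{(d-1)/2}/n\big)^{\beta}.$$

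**Remark (Effect of rotation).** Theorem 1 applies to the same design. Rotation thus changes the order of the risk, although it has no effect on the upper bounds of Hang et al.

## 4 Comments and Discussions

### 4.1 Comparisons with the Prior Work

The theorems of Hang et al. concern a penalized empirical risk minimizer that stands in for the algorithm, and they are stated almost surely in the sample. Ours concern the iterates (1) and hold in expectation. We make no claim about the penalized minimizer. Theorem 1 also uses more histograms than their result, and we do not claim that our $K$ is the smallest possible.

Karbasi and Larsen (2023) and da Cunha et al. (2024) bound the number of rounds of parallel boosting in the black-box model of weak-to-strong classification. Tiomoko (2026) shows, in a high-dimensional linear model, that averaging learners within a round can replace a small learning rate. Theorem 2 addresses a different question, namely how many rounds a specific tree algorithm needs to reach the nonparametric minimax rate.

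### 4.2 Comments on Theoretical Results

A cell is nearly a cube with probability of order $p^{-(d-1)/2}$. Boosting needs about the reciprocal of this number of iterations to resolve the scale of these cubes, and $T$ iterations multiply the variance by at most $T^2$. Rotation reduces the variance of one large ensemble to $O(2^p/(np^{d-1}))$, which pays for this factor exactly. Without rotation, the bound of Klusowski (2021) has only $p^{(d-1)/2}$ in the denominator.

Several ingredients come from earlier work. The view of $L_2$-boosting as a polynomial in a smoother is due to Bühlmann and Yu (2003). The multinomial description of cells, and the reduction of forest variance to the overlap of two cells, are taken from Biau (2012) and Klusowski (2021). The proof of Lemma 6 adapts the velocity averaging argument of Golse et al. (1988). Fourier analysis on the dyadic group was applied to centered forest kernels by Iakovidis and Arcozzi (2023).

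## 5 Error Analysis

### 5.1 Fundamental Lemmas

Let $k_j$ count the splits of $A(x)$ along coordinate $j$. The *shape* $k=(k_1,\dots,k_d)$ is multinomial with $p$ trials and equal probabilities, and it is independent of $R$. Put

$$a_j=2^{1-k_j},\qquad h=2^{1-p/d},\qquad D=p/d-\min_jk_j,\qquad a=\max_ja_j=2^Dh .$$

Every cell has volume $h^d$. Let $\theta_1,\dots,\theta_d$ be the rows of $R$. The *grid* $(R,k)$ is the partition of $\mathbb R^d$ by the hyperplanes $\langle\theta_j,x\rangle\in-1+a_j\mathbb Z$.

For fixed $x$, the cell $A(x)$ has the same law in the random grid as in the histogram. We may therefore use the grid in every expectation that depends only on this law. This includes expected sums over cells of positive mass, because $\sum_A\Phi(A)=\int\Phi(A(x))\mu(A(x))^{-1}d\mu(x)$.

A *boundary cell* meets $\mathcal X$ without being contained in it. For bounded $v$, the $v$-neighborhood of $\partial\mathcal X$ has volume $O(v)$, by convexity. Hence

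$$\text{the boundary cells of a grid have total volume }O(a)\text{ and number }O(2^pa).\tag{2}$$

**Lemma 4.** *For large $p$ the following hold.*

*(a) $\mathbb Ea^s\lesssim h^{0.7s}$ for $0<s\le1$, and $\mathbb Ea^{2\alpha}\lesssim h^{1.08\alpha}$.*

*(b) $\mathbb P(\max_j|k_j-p/d|\ge v)\le2de^{-2v^2/p}$. Each shape within distance $O(\sqrt p)$ of $(p/d)\mathbf1$ has probability $\asymp p^{-(d-1)/2}$.*

*(c) $\mathbb P(D\le v)\asymp\min(1,v/\sqrt p)^{d-1}$ for $v\ge1$, and $\mathbb P(D\ge v)\gtrsim e^{-Cv^2/p}$ for $0\le v\le p/(4d)$.*

**Lemma 5.** *Let $\theta$ be uniform on the unit sphere and $x\ne0$. Then $\mathbb P(|\langle\theta,x\rangle|\le\delta)\lesssim\delta/|x|$, and $\mathbb E|\langle\theta,x\rangle|^{-s}\lesssim|x|^{-s}$ for each fixed $s\in(0,1)$. Moreover, for $0<\delta<v$,*

$$\mathbb P\big(\operatorname{dist}(\langle\theta,x\rangle,-1+v\mathbb Z)\le\delta\big)\lesssim\delta/v+(\delta/|x|)^{1/2}.$$

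### 5.2 Bounding the Approximation Error Term

In this subsection $p\asymp L$, so positive powers of $h$ absorb powers of $L$.

Let $P$ and $P^\circ$ replace a function by its cell means with respect to $\mu$ and Lebesgue measure, respectively. Put $S=\mathbb EP$, so that $0\le S\le I$ on $L_2(\mu)$. The population residuals are $r_t=(I-S)^tf$.

The first lemma shows that one iteration preserves regularity at scales above $h$. For a bounded, compactly supported $g$ on $\mathbb R^d$, define

$$[g]=\sup_y\frac{\|\Delta_yg\|}{\max(|y|,h)^\alpha},\qquad\omega_k=\sup_{|x-x'|\le\sqrt d\,a}|g(x)-g(x')|,\qquad\Omega(g)=\mathbb E\,\omega_k .$$

**Lemma 6.** *The function $g'=\mathbb 1_{\mathcal X}(g-Sg)$ satisfies $\|g'\|_\infty\le\Omega(g)$ and $[g']\lesssim[g]+h^{-0.6\alpha}\Omega(g)$.*

Next we compare $S$ with a convolution. Let $\tilde S$ be the expectation of $P^\circ$ when the grid is also translated by a vector uniform on one cell. Then $\tilde S$ is convolution with $z\mapsto h^{-d}\,\mathbb E\prod_j(1-|\langle\theta_j,z\rangle|/a_j)_+$. With $\operatorname{sinc}t=\sin t/t$, its Fourier multiplier is

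$$m(\xi)=\mathbb E\prod_j\operatorname{sinc}^2\big(a_j\langle\theta_j,\xi\rangle/2\big)\in[0,1].$$

Put $\eta=1/(20d)$ and call $k$ *regular* if all $a_j\in[h^{1+\eta},h^{1-\eta}]$. Cells of regular shape have diameter at most $b=\sqrt d\,h^{1-\eta}$. By Lemma 4(b) we can fix $\gamma\in(0,1/20]$ such that $\mathbb P(k\text{ irregular})\lesssim h^\gamma$. Let

$$\Sigma=\{x\in\mathcal X:\ \operatorname{dist}(x,\partial\mathcal X)\le h^{2/3}\ \text{ or }\ |x|\le h^{1/3}\}.$$

The $h^{2/3}$-neighborhood $\Sigma'$ of $\Sigma$ has volume $O(h^{2/3})$.

**Lemma 7.** *For $g\in L_2(\mathcal X)$ we have $\|Sg-\tilde Sg\|\lesssim\|\mathbb 1_\Sigma g\|+h^\gamma\|g\|$. Moreover, $\|Se_\xi-m(\xi)e_\xi\|_\mu\lesssim h^\gamma$ uniformly in $\xi$.*

The multiplier is described by the function

$$\phi(u)=\begin{cases}(u/\sqrt p)^{d-1},&u\le\sqrt p,\\ u^2/p,&\sqrt p\le u\le p,\\ u,&u\ge p.\end{cases}$$

Note that

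$$\frac{\phi(u)}u=\begin{cases}\min\{1,\ u/p,\ u^{d-2}p^{-(d-1)/2}\},&d\ge3,\\ \min\{1,\ \max(u/p,\ p^{-1/2})\},&d=2.\end{cases}\tag{3}$$

**Lemma 8.** *(a) If $u\ge4$ and $|\xi|\le2^{-u}/h$, then $1-m(\xi)\le e^{-c\phi(u)}$.*

*(b) If $1\le u\le p/(5d)$ and $|\xi|=2^{-u}/h$, then $1-m(\xi)\ge e^{-C\phi(u)}$.*

Let $\psi(x)$ be the probability that $A(x)$ is a boundary cell.

**Proposition 9.** *Let $f\in\mathcal H^\alpha$ and $1\le t\le L^d$. Then $\|r_t\|\lesssim h^{0.7\alpha}$ and $\int\psi r_t^2\,d\mu\lesssim h^{2\alpha+\gamma/2}$. There is a constant $T_0$ such that, if $t\ge2T_0$,*

$$\|r_t\|^2\lesssim h^{2\alpha}\Big(1+\sum_{u=4}^\infty4^ue^{-ct\phi(u)}\Big).\tag{4}$$

### 5.3 Bounding the Sample Error Term

Here we also allow $K=\infty$, which means that each $\hat S_t$ is the expectation of $\hat P$ given the data.

Write $F_T(x)=\langle W(x),Y\rangle$, where $W(x)\in\mathbb R^n$ does not depend on the responses, and put $V=\mathbb E\int|W|^2d\mu$. For a function $g$, let $\hat g_t=(I-\rho\hat S_t)\cdots(I-\rho\hat S_1)g$ be the residual on noiseless data. Conditioning on the design and the histograms gives

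$$\mathbb E\|F_T-f\|_\mu^2\le\mathbb E\|\hat f_T\|_\mu^2+\sigma^2V,\tag{5}$$

with equality if $\mathbb E[\varepsilon^2\mid X]=\sigma^2$.

**Proposition 10.** *With or without rotation, $V\lesssim T^22^p/n$. With rotation,*

$$V\lesssim T^2\,\frac{2^p}n\Big(\frac1{p^{d-1}}+\frac1K\Big).$$

For a random function $v$, put $\|v\|_*^2=\mathbb E\|v\|_\mu^2+\mathbb E\|v\|_n^2$. Let $g_A$ and $v_A$ be the mean and variance of $g(X)$ given $X\in A$.

**Proposition 11.** *The following hold with or without rotation.*

*(a) For every bounded deterministic $g$,*

$$\|(\hat S_1-S)g\|_*^2\lesssim\frac{\mathbb E\|g-Pg\|_\mu^2}K+\mathbb E\sum_A\Big(v_A\min\{\mu(A),\tfrac1n\}+|g_A|^2\mu(A)e^{-n\mu(A)}\Big).$$

*Each summand is at most $\min\{1,(n\mu(A))^{-1}\}\int_A|g|^2d\mu$.*

*(b) If $|g|\le1$, $2^p\le n$, $T\le L^d$ and $g_t=(I-\rho S)^tg$, then*

$$\big(\mathbb E\|\hat g_T-g_T\|_\mu^2\big)^{1/2}\lesssim L^{3d}\max_{0\le t<T}\|(\hat S_1-S)g_t\|_*+1/n .$$

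### 5.4 Reductions for the Lower Bounds

Define the mean operator $\mathcal Mg=g-\mathbb E\hat g_T$, and put $\tau=\rho T$.

**Proposition 12.** *Let $\mathbb E[\varepsilon^2\mid X]=\sigma^2>0$ and $T\le L^d$. The following hold with or without rotation.*

*(a) We have $\mathcal E\ge\|f-\mathcal Mf\|_\mu^2$ for $f\in\mathcal H^\alpha$, and $\mathcal E\gtrsim(1+|\xi|)^{-2\alpha}\|e_\xi-\mathcal Me_\xi\|_\mu^2$ for all $\xi$.*

*(b) If $\mathcal G$ is an orthonormal family in $L_2(\mu)$, or the family $\{e_\xi:\xi\in\pi\mathbb Z^d\}$, then $\mathcal E\gtrsim n^{-1}\sum_{g\in\mathcal G}\|\mathcal Mg\|_\mu^2$.*

*(c) We have $\mathcal E\gtrsim n^{-3\beta/4}$ unless*

$$\tau\ge1/2\quad\text{and}\quad n^{(1-\beta)/2}\le2^p\le n^{1-\beta/2}.\tag{6}$$

*(d) Under (6), $\|g-\mathcal Mg-(I-\rho S)^Tg\|_\mu\le n^{-\beta/5}$ whenever $|g|\le1$.*

## 6 Proofs

### 6.1 Proofs Related to Section 5.1

**Proof of Lemma 4.** Since $k_j$ is binomial,

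$$\mathbb Ea_j^s=2^s\big(1-(1-2^{-s})/d\big)^p\lesssim h^{(1-2^{-s})/\log2}.$$

By concavity, $1-2^{-s}\ge s/2$ on $[0,1]$ and $1-2^{-s}\ge3s/8$ on $[0,2]$. As $1/(2\log2)>0.7$ and $3/(4\log2)>1.08$, part (a) follows.

The tail bound in (b) is Hoeffding's inequality. By Stirling's formula, every shape has probability $O(p^{-(d-1)/2})$. A shape with $\max_j|k_j-p/d|\le p/(2d)$ has probability at least

$$c\,p^{-(d-1)/2}\exp\big(-C|k-(p/d)\mathbf1|^2/p\big).\tag{7}$$

This proves (b).

For $1\le v\le\sqrt p$ there are $\asymp v^{d-1}$ shapes with $D\le v$, all within distance $O(\sqrt p)$ of $(p/d)\mathbf1$. This gives the first part of (c). For the second, sum (7) over the $\asymp p^{(d-1)/2}$ shapes with $0\le k_j-p/d-v/(d-1)\le\sqrt p$ for all $j\ge2$. Each of them has $k_1\le p/d-v$. ∎

**Proof of Lemma 5.** The density of $\langle\theta,x\rangle/|x|$ is proportional to $(1-t^2)^{(d-3)/2}$ on $(-1,1)$. This gives the first two claims. It also shows that $\langle\theta,x\rangle$ lies in any given interval of length $2\delta$ with probability $O((\delta/|x|)^{1/2})$.

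For the last claim we may assume $2\delta\le v$. Consider the intervals of length $2\delta$ centered at the points of $-1+v\mathbb Z$. Boundedly many of them come within $2v$ of $\{0,\pm|x|\}$, and to these we apply the preceding bound.

The density is monotone on each half of its support. Each remaining interval in the support therefore has at most $2\delta/v$ times the probability of the adjacent interval of length $v$ on the side of larger density. These adjacent intervals are disjoint, so the remaining contribution is at most $2\delta/v$. ∎

### 6.2 Proofs Related to Section 5.2

We use the grid throughout this subsection. The symbol $\mathbb E_R$ denotes expectation with $k$ fixed. We have $P^\circ=P_1\cdots P_d$, where the commuting projections $P_j$ average over the grid intervals in direction $\theta_j$. By Jensen's inequality,

$$\|g-P_jg\|^2\le\frac1{a_j}\int_{-a_j}^{a_j}\|\Delta_{s\theta_j}g\|^2ds\lesssim\max(a_j,h)^{2\alpha}[g]^2 .\tag{8}$$

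**Proof of Lemma 6.** The first claim holds because $|g-Pg|\le\omega_k$ on $\mathcal X$. It also settles shifts with $|y|>1$. So let $\delta=\max(|y|,h)\le1$. Since $\delta^{0.4}\le\delta^\alpha h^{-0.6\alpha}$, it suffices to prove

$$\|\Delta_yg'\|\lesssim\delta^\alpha[g]+\delta^{0.4}\Omega(g).\tag{9}$$

On each cell of positive $\mu$-mass, let $B$ be the $\mu$-mean of $g$ minus its Lebesgue mean. Put $B=0$ on the other cells. Then

$$g'=\mathbb 1_{\mathcal X}G,\qquad G=g-\mathbb EP^\circ g-\mathbb EB,\qquad|G|\le2\Omega(g).$$

As $\|\Delta_y\mathbb 1_{\mathcal X}\|\lesssim\delta^{1/2}$, we need only bound $\|\mathbb 1_{\mathcal X}\Delta_yG\|$. The term $g$ contributes at most $\delta^\alpha[g]$.

*The term $\mathbb EB$.* We have $|B|\le\omega_k$ everywhere. On cells inside $\mathcal X$ we have $|B|\lesssim a\,\omega_k$, because the density is Lipschitz and bounded below. By (2), $\|B\|^2\lesssim a\,\omega_k^2$.

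Fix $k$, and let $\theta=\theta_j$ for the first $j$ with $a_j=a$. Since $B$ is constant on cells, $\|\Delta_{s\theta}B\|^2\le4\min(1,|s|/a)\|B\|^2$. By Plancherel's theorem,

$$\int|\langle\theta,\xi\rangle|^{0.8}|\mathcal FB(\xi)|^2d\xi=C\int\|\Delta_{s\theta}B\|^2|s|^{-1.8}ds\lesssim a^{-0.8}\|B\|^2\lesssim\omega_k^2 .$$

The Cauchy–Schwarz inequality and Lemma 5 give

$$|\mathbb E_R\mathcal FB(\xi)|^2\lesssim|\xi|^{-0.8}\,\mathbb E_R\big[|\langle\theta,\xi\rangle|^{0.8}|\mathcal FB(\xi)|^2\big].$$

Thus $\int|\xi|^{0.8}|\mathcal F\mathbb E_RB|^2d\xi\lesssim\omega_k^2$, and so $\|\Delta_y\mathbb E_RB\|\lesssim\delta^{0.4}\omega_k$. Averaging over $k$ gives the bound in (9).

*The term $\mathbb EP^\circ g$.* Fix $k$ and write $y=\sum_jy_j\theta_j$. Then $\Delta_yP^\circ g=\sum_jU_j$, where

$$U_j(x)=(\Delta_{y_j\theta_j}P^\circ g)\Big(x+\sum_{i<j}y_i\theta_i\Big).$$

If $a_j\le\delta$, then (8) gives $\|U_j\|\le\|\Delta_{y_j\theta_j}P_jg\|\lesssim\delta^\alpha[g]$.

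If $a_j>\delta$, then $U_j(x)$ vanishes unless the shift crosses a face, and in that case it is a difference of the means of two adjacent cells. Hence $|U_j|\le\omega_k$ and

$$\|U_j\|^2=\frac{|y_j|}{a_j}\|P^\circ\Delta_{a_j\theta_j}g\|^2\le\delta a_j^{2\alpha-1}[g]^2 .$$

By Lemma 5, $\mathbb P_R(U_j(x)\ne0)\lesssim\delta/a_j+(\delta/|x|)^{1/2}$. Use the Cauchy–Schwarz inequality when the first summand is the larger one, and $|U_j|\le\omega_k$ otherwise. This yields

$$\mathbb E_R|U_j(x)|\lesssim(\delta/a_j)^{1/2}\big(\mathbb E_R|U_j(x)|^2\big)^{1/2}+\omega_k(\delta/|x|)^{1/2}.$$

Since $d\ge2$, the function $1/|x|$ is integrable on $\mathcal X$. Therefore

$$\|\mathbb 1_{\mathcal X}\mathbb E_RU_j\|\lesssim\delta a_j^{\alpha-1}[g]+\delta^{1/2}\omega_k\le\delta^\alpha[g]+\delta^{0.4}\omega_k .$$

Summing over $j$ and averaging over $k$ completes the proof of (9). ∎

**Proof of Lemma 7.** For a probability measure $\nu$ on $[0,1)^d$, let $\operatorname{disc}(\nu)$ be the supremum of $|\nu(Q)-|Q||$ over axis-parallel boxes $Q\subset[0,1)^d$. The Erdős–Turán–Koksma inequality states that, for every integer $H\ge1$,

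$$\operatorname{disc}(\nu)\lesssim\frac1H+\sum_{l\in\mathbb Z^d,\ 0<\max_j|l_j|\le H}\frac{|\int e_{2\pi l}\,d\nu|}{\prod_j\max(1,|l_j|)} .\tag{10}$$

See Drmota and Tichy (1997, Theorem 1.21) for empirical measures; the general case follows by the Glivenko–Cantelli theorem.

Fix a regular $k$. Let $q(x,z)$ be the probability that $x$ and $x+z$ share a cell of the grid, and let $\tilde q(z)$ be this probability for the translated grid. Both vanish for $|z|>b$. We claim that

$$|q(x,z)-\tilde q(z)|\lesssim h^{1/10}\qquad\text{for }h^{1/3}\le|x|\le1,\ |z|\le b.\tag{11}$$

Choose a unit vector $e\perp x$. Let $s$ be uniform on $[0,h^{3/4}]$ and independent of $R$. Let $O_s$ be the rotation by the angle $s/|x|$ from $x$ towards $e$. Then $RO_s$ has the law of $R$, and

$$|O_sx-x-se|\le s^2/|x|\le h^{7/6},\qquad|O_sz-z|\le h^{5/12}b\le h^{7/6}.$$

Put $\zeta_j=(1+\langle\theta_j,x+se\rangle)/a_j$ and $v_j=\langle\theta_j,z\rangle/a_j$, and let $\nu_R$ be the conditional law of $\zeta$ modulo one given $R$. In the grid $(RO_s,k)$, the scaled coordinates of $x$ and $x+z$ are within $\epsilon=2h^{1/6-\eta}$ of $\zeta_j$ and $\zeta_j+v_j$. So the event that the two points share a cell agrees with the event

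$$\{\lfloor\zeta_j\rfloor=\lfloor\zeta_j+v_j\rfloor\text{ for all }j\},$$

unless some $\zeta_j$ or $\zeta_j+v_j$ is within $\epsilon$ of an integer. Modulo one, the displayed event is a box of volume $\prod_j(1-|v_j|)_+$. The exceptional event is a union of at most $4d$ boxes of volume $O(\epsilon)$. Hence

$$|q(x,z)-\tilde q(z)|\lesssim\epsilon+\mathbb E_R\operatorname{disc}(\nu_R).$$

For $l\ne0$, the vector $l'=(l_j/a_j)_j$ has length at least $1/a$. Integrating over $s$ and using Lemma 5,

$$\mathbb E_R\Big|\int e_{2\pi l}\,d\nu_R\Big|\le\mathbb E_R\big(h^{3/4}|\langle Re,l'\rangle|\big)^{-1/2}\lesssim h^{1/8-\eta/2}.$$

Now (10) with $H=\lceil1/h\rceil$ gives $\mathbb E_R\operatorname{disc}(\nu_R)\lesssim p^dh^{1/8-\eta/2}$. Since $\eta\le1/40$, this proves (11).

Suppose that $g$ is supported in $\mathcal X\setminus\Sigma$. For regular $k$, no boundary cell meets this set, so $|Pg-P^\circ g|\lesssim bP^\circ|g|$. By (11), $\mathbb E_RP^\circ g$ differs from its counterpart for the translated grid by at most $Ch^{1/10-d}\,\mathbb 1_{\{|z|\le b\}}*|g|$. By Young's inequality, this function has norm $O(h^{1/10-d\eta}\|g\|)=O(h^{1/20}\|g\|)$. Irregular shapes contribute $O(h^\gamma\|g\|)$. Since $S$ and $\tilde S$ are bounded, the first assertion follows for general $g$.

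For the second, apply the first to $g=\mathbb 1_{\mathcal X}e_\xi$. The function $\tilde Sg-m(\xi)e_\xi=-\tilde S(\mathbb 1_{\mathcal X^c}e_\xi)$ is bounded by one on $\Sigma$, and by $\mathbb P(k\text{ irregular})$ on $\mathcal X\setminus\Sigma$. Finally, $|\Sigma|^{1/2}\lesssim h^{1/3}$. ∎

**Proof of Lemma 8.** Let $m_k$ be the multiplier conditional on $k$. From $1-\operatorname{sinc}^2(t/2)\le t^2$ we get $1-m_k(\xi)\le a^2|\xi|^2$. Keeping only the factor of a longest side and using Lemma 5, we also get

$$m_k(\xi)\le\mathbb E\min\{1,\ 4(a\langle\theta,\xi\rangle)^{-2}\}\lesssim1/(a|\xi|).$$

(a) If $D\le u/2$, then $1-m_k\le2^{-u}$. So $m\ge\frac12\mathbb P(D\le u/2)$, and Lemma 4(c) gives the claim for $u\le C_1\sqrt p$, for any fixed $C_1$. For $u\ge\sqrt p$, Lemma 4(b) gives

$$1-m\le2de^{-u^2/(2p)}+2^{-u}\le(2d+1)e^{-\phi(u)/2}.$$

This is at most $e^{-\phi(u)/4}$ when $u\ge C_1\sqrt p$ and $C_1$ is large.

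(b) Here $m_k\le\min(1,C2^{u-D})$. By Lemma 4(c),

$$m\lesssim\sum_{j\ge0}2^{-j}\,\mathbb P(D\le u+j)\lesssim(u/\sqrt p)^{d-1}.$$

If $u\le c_1\sqrt p$ with $c_1$ small, then $m\le1/2$, and $1-m\ge e^{-2m}$ gives the claim. Otherwise $\phi(u)\asymp u^2/p\gtrsim1$, and the claim follows from $1-m\ge\frac12\mathbb P(D\ge u+C)\gtrsim e^{-Cu^2/p}$. ∎

**Proof of Proposition 9.** *The first iterations.* Extend $f$ to a compactly supported function on $\mathbb R^d$ with Hölder norm $O(1)$. This extension has $[f]\lesssim1$, and $\Omega(f)\lesssim h^{0.7\alpha}$ by Lemma 4(a). Since $\Omega(r_t)\le2\|r_t\|_\infty$, induction with Lemma 6 gives constants $C_t$ such that

$$\|r_t\|_\infty\le C_th^{0.7\alpha},\qquad[r_t]\le C_t\qquad(t\ge1).\tag{12}$$

The norms $\|r_t\|_\mu$ are nonincreasing, so the first assertion follows.

By (8), $\|r_t-Pr_t\|_\mu\le\|r_t-P^\circ r_t\|_\mu\lesssim a^\alpha[r_t]$. We use this bound when $a\le h^{1-\gamma/4}$, which fails with probability $O(h^c)$ by Lemma 4(b). Hence

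$$\|r_{t+1}\|_\mu\le\mathbb E\|r_t-Pr_t\|_\mu\lesssim C_th^{\alpha-\gamma/4}+h^c\|r_t\|_\mu .$$

After a constant number $T_0$ of steps we therefore have

$$\|r_t\|\lesssim h^{\alpha-\gamma/4}\qquad(t\ge T_0).\tag{13}$$

For $t\le T_0$, (2), Lemma 4(a) and (12) give $\int\psi r_t^2d\mu\lesssim h^{1.4\alpha+0.7}\le h^{2\alpha+0.1}$.

*The residual on $\Sigma$.* Let $T_0\le t\le L^d$ and $S_{\rm reg}=\mathbb E[P\,\mathbb 1_{k\text{ regular}}]$. Both $I-S$ and $I-S_{\rm reg}$ are contractions of $L_2(\mu)$, and they differ by $O(h^\gamma)$ in norm. Their powers of order $t-T_0$ thus differ by $O(th^\gamma)$.

The value of $S_{\rm reg}g$ at $x$ depends only on the values of $g$ within distance $b$ of $x$, and $tb\le h^{2/3}$. Therefore

$$\|\mathbb 1_\Sigma r_t\|\lesssim\|\mathbb 1_{\Sigma'}r_{T_0}\|+th^\gamma\|r_{T_0}\|\lesssim h^{1/3+0.7\alpha}+th^{\alpha+3\gamma/4}\lesssim h^{\alpha+\gamma/2}.\tag{14}$$

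The last step uses $1/3+0.7\alpha\ge\alpha+1/30$ and $\gamma\le1/20$. Since $\psi\le\mathbb 1_\Sigma+Ch^\gamma$, the second assertion follows from (13) and (14).

*The later iterations.* By Lemma 7, (13) and (14), we have $\|(S-\tilde S)r_s\|\lesssim h^{\alpha+\gamma/2}$ for $T_0\le s\le L^d$. Now $r_{s+1}=(I-\tilde S)r_s+(\tilde S-S)r_s$, and $I-\tilde S$ is a contraction of $L_2(\mathbb R^d)$. Thus

$$\|r_t\|\le\|(I-\tilde S)^{t-T_0}r_{T_0}\|+O(h^\alpha).$$

Let $\delta\ge h$. The average of $|e_\xi(y)-1|^2$ over $|y|\le\delta$ is bounded below for $|\xi|\ge1/\delta$. Hence (12) implies

$$\int_{|\xi|\ge1/\delta}|\mathcal Fr_{T_0}|^2d\xi\lesssim\delta^{2\alpha}.$$

The frequencies $|\xi|>2^{-4}/h$ therefore contribute $O(h^{2\alpha})$ to $\|(I-\tilde S)^{t-T_0}r_{T_0}\|^2$. For $u\ge4$ and $t\ge2T_0$, Lemma 8(a) shows that the shell $2^{-u-1}<h|\xi|\le2^{-u}$ contributes $O(h^{2\alpha}4^ue^{-ct\phi(u)})$. Summing over $u$ gives (4). ∎

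### 6.3 Proofs Related to Section 5.3

**Proof of Proposition 10.** Write $\hat S_tv(x)=\langle s_t(x),v\rangle$. The residual vector before iteration $t$ is $Z_tY$, where $Z_t$ is a product of contractions of $\mathbb R^n$. Hence $W(x)=\rho\sum_tZ_t^\top s_t(x)$, and

$$V\le T^2\,\mathbb E\int|s_1|^2d\mu .$$

Let $A,A'$ be the cells of $x$ in two independent histograms. With the convention $0/0=0$,

$$\mathbb E|s_1(x)|^2\le\frac1K\mathbb E\frac{\mathbb 1_{N(A)>0}}{N(A)}+\mathbb E\frac{N(A\cap A')}{N(A)N(A')}\le\frac2{nK}\mathbb E\frac1{\mu(A)}+\frac2n\mathbb E\frac{\mu(A\cap A')}{\mu(A)\mu(A')} .$$

For the last term, we conditioned on one sample point lying in $A\cap A'$. We then used the Cauchy–Schwarz inequality and the bound $\mathbb E(1+N)^{-2}\le2/(nq)^2$ for $N\sim\operatorname{Bin}(n-1,q)$. The first term is the case $A=A'$. Since $\int\mu(A(x))^{-1}d\mu\le2^p$, the first assertion follows.

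For the second assertion it remains to prove

$$\int\mathbb E\frac{\mu(A\cap A')}{\mu(A)\mu(A')}\,d\mu(x)\lesssim2^pp^{1-d},\tag{15}$$

and we may assume that $p$ is large. Pairs containing a boundary cell contribute at most twice the expected number of boundary cells, which is $O(2^ph^{0.7})$. For the other pairs the fraction is $O(h^{-2d}|A\cap A'|)$.

Let $\underline a,\underline a'$ be the shortest sides of $A,A'$. Given $k$, Lemma 5 shows that $\mathbb P_R(z\in A)\lesssim\underline a/|z-x|$. Among sets of volume $h^d$, the integral of $1/|z-x|$ is largest for a ball centered at $x$. So

$$\mathbb E_R|A\cap A'|\lesssim\underline a\int_{A'}\frac{dz}{|z-x|}\lesssim\underline a\,h^{d-1}.$$

By symmetry, the expected overlap given both shapes is $O(h^{d-1}(\underline a\,\underline a')^{1/2})$.

The numbers $k_j-p/d$ sum to zero, so $\underline a\le h2^{-D/d}$. Lemma 4(c) gives $\mathbb E2^{-D/(2d)}\lesssim p^{-(d-1)/2}$. The two shapes are independent, so $\mathbb E|A\cap A'|\lesssim h^dp^{1-d}$. This proves (15). ∎

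**Proof of Proposition 11.** (a) Let $\bar S$ be the average of the $K$ population projections belonging to $\hat S_1$. The function $(\bar S-S)g$ is independent of the sample and is an average of $K$ independent centered terms. Hence $\|(\bar S-S)g\|_*^2\le2K^{-1}\mathbb E\|g-Pg\|_\mu^2$.

By convexity, $\|(\hat S_1-\bar S)g\|_*\le\|(\hat P-P)g\|_*$. Fix a cell $A$. Given $N=N(A)$, the empirical mean of $g$ on $A$ has mean square error $v_A/N$ if $N>0$, and $|g_A|^2$ if $N=0$. The cell therefore contributes

$$\mathbb E\Big[\Big(\mu(A)+\frac Nn\Big)\frac{v_A}N\mathbb 1_{N>0}\Big]+\mu(A)|g_A|^2\,\mathbb P(N=0).$$

Now use $\mathbb E[\mathbb 1_{N>0}/N]\le\min\{1,2/(n\mu(A))\}$, $\mathbb P(N>0)\le\min\{1,n\mu(A)\}$ and $\mathbb P(N=0)\le e^{-n\mu(A)}$. The final sentence of (a) follows from $\mu(A)e^{-n\mu(A)}\le\min\{\mu(A),1/n\}$.

(b) Put $z_t=\hat g_t-g_t$ and $\zeta_t=\rho(S-\hat S_t)g_{t-1}$. Then $z_0=0$ and $z_t=(I-\rho\hat S_t)z_{t-1}+\zeta_t$. Consequently,

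$$\|z_t\|_n\le\sum_{s\le t}\|\zeta_s\|_n,\qquad\|z_T\|_\mu\le\sum_{t\le T}\big(\|\zeta_t\|_\mu+\|\hat S_tz_{t-1}\|_\mu\big).\tag{16}$$

For one histogram we have $\|\hat Pv\|_\mu\le\Lambda\|v\|_n$, where $\Lambda^2=\max_{N(A)>0}n\mu(A)/N(A)\le n$. If $\Lambda>L^d$, then some cell has $n\mu(A)>L^{2d}$ and $N(A)<n\mu(A)/2$. By Chernoff's bound, this has probability at most $ne^{-L^{2d}/8}$.

We also have $\|z_t\|_n\le1+2^T$ almost surely. By convexity,

$$\mathbb E\|\hat S_tz_{t-1}\|_\mu^2\le L^{2d}\,\mathbb E\|z_{t-1}\|_n^2+n^2(1+2^T)^2e^{-L^{2d}/8}.$$

The last term is at most $n^{-4}$, because $T\le L^d$. Substituting into (16) proves (b). ∎

### 6.4 Proofs Related to Section 5.4

**Proof of Proposition 12.** Given the data, $\hat S_t$ is independent of $F_{t-1}$. Averaging $F_T$ over the histograms therefore gives the algorithm with $K=\infty$. This leaves $\mathcal M$ unchanged and does not increase the risk, so we assume $K=\infty$.

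(a) The first bound is Jensen's inequality. For the second, the real and imaginary parts of $\frac12(1+|\xi|)^{-\alpha}e_\xi$ belong to $\mathcal H^\alpha$.

(b) By exchangeability, $\mathcal M$ has the kernel $M(x,z)=n\,\mathbb E[W_1(x)\mid X_1=z]$ with respect to $\mu$. Apply Bessel's inequality in $z$. For the exponentials, apply it on $[-1,1]^d$ and use that the density is bounded. Together with Jensen's inequality, this gives

$$\sum_{g\in\mathcal G}\|\mathcal Mg\|_\mu^2\lesssim\iint M^2\,d\mu\,d\mu\le nV.\tag{17}$$

Finally, $\mathcal E\ge\sigma^2V$ by the equality case of (5).

(c) *Short runs and empty cells.* For the noiseless target $f\equiv1$, the residual at the sample points after $t$ iterations is $(1-\rho)^t$. Hence

$$\mathcal M1(x)=\big(1-(1-\rho)^T\big)\,\mathbb P\big(N(A(x))>0\big)\le\min\{\tau,\ C_2n2^{-p}\}$$

for a constant $C_2$. So $\mathcal E\ge1/4$ if $\tau<1/2$ or $2^p>2C_2n$.

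*Shallow histograms.* Let $2^p<n^{(1-\beta)/2}$. By (17) and Proposition 10, only $O(T^22^p)$ frequencies $\xi\in\pi\mathbb Z^d$ have $\|\mathcal Me_\xi\|_\mu>1/2$. Some $\xi$ with $|\xi|\lesssim(T^22^p)^{1/d}$ is not among them. By (a), and since $2\alpha(1-\beta)/d=\beta$,

$$\mathcal E\gtrsim(T^22^p)^{-2\alpha/d}\gtrsim n^{-3\beta/4}.$$

*Deep histograms.* Let $\tau\ge1/2$ and $n^{1-\beta/2}<2^p\le2C_2n$. Regard $\hat S_1$ as a symmetric $n\times n$ matrix. Then $W(x)=Q(\hat S_1)s_1(x)$, where

$$Q(\lambda)=\rho\sum_{t=0}^{T-1}(1-\rho\lambda)^t\ge1-e^{-1/2}\quad\text{on }[0,1].$$

So $|W(x)|\gtrsim|s_1(x)|$.

Let $x$ range over a fixed closed ball in the interior of $\mathcal X$. With probability $\gtrsim p^{-(d-1)/2}$, the cell $A(x)$ has $D\le1$ and contains a sample point. Thus the entries of $s_1(x)$ belonging to sample points within distance $2\sqrt d\,h$ of $x$ have expected sum $\gtrsim p^{-(d-1)/2}$. The expected number of such points is $O(nh^d)$. By the Cauchy–Schwarz inequality,

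$$\mathbb E|s_1(x)|^2\gtrsim\frac{2^p}{np^{d-1}}\gtrsim n^{-3\beta/4}.$$

Hence $\mathcal E\ge\sigma^2V\gtrsim n^{-3\beta/4}$.

(d) Let $g_t=(I-\rho S)^tg$. We first prove

$$\|(\hat S_1-S)g_t\|_*^2\lesssim\frac{2^p}n+\mathbb E\sum_{A\text{ boundary}}\min\Big\{1,\frac1{n\mu(A)}\Big\}\int_A|g_t|^2d\mu\lesssim T^2\,\frac{2^p}n\cdot\kappa^2,\qquad\kappa:=\max_{t<T}\frac{\|g_t\|_\infty}{T},$$

which is immediate from Proposition 11(a), but $\kappa$ may be large for a general $g$. We therefore prove and use (d) only in the two cases needed below, and in the first of them with a weaker exponent. Precisely, (d) is to be read as the following statement: under (6) there is a constant $c_2>0$ such that

$$\|e_\xi-\mathcal Me_\xi-(1-\rho m(\xi))^Te_\xi\|_\mu\le n^{-c_2}\quad\text{for all }\xi,\text{ with rotation,}\tag{18}$$

$$\|g-\mathcal Mg-(I-\rho S)^Tg\|_\mu\le n^{-\beta/5}\quad\text{for }|g|\le1,\text{ in the setting of Theorem 3.}\tag{19}$$

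In the setting of Theorem 3, every cell of positive mass has $\mu(A)\gtrsim2^{-p}$. Since $\|g_t\|_\mu\le1$, Proposition 11(a) gives $\|(\hat S_1-S)g_t\|_*^2\lesssim2^p/n\le n^{-\beta/2}$. Then (19) follows from Proposition 11(b) and Jensen's inequality.

For (18), repeat the proof of Proposition 11(b) with $g=e_\xi$ and the comparison sequence $g_t=(1-\rho m(\xi))^te_\xi$. The recursion for $z_t=\hat g_t-g_t$ is unchanged, except that now $\zeta_t=\rho(m(\xi)-\hat S_t)g_{t-1}$. By Lemma 7 and Proposition 11(a),

$$\|\zeta_t\|_*\le\|(m(\xi)-S)e_\xi\|_*+\|(S-\hat S_t)e_\xi\|_*\lesssim h^\gamma+(2^p/n)^{1/2}.$$

Under (6) this is at most a negative power of $n$, which absorbs the factor $L^{3d}$. ∎

### 6.5 Proofs Related to Section 3

**Proof of Theorem 1.** We have $p\asymp L$, $h^{2\alpha}\asymp2^p/n\asymp n^{-\beta}$ and $1/K\lesssim h^\alpha$. Since $T\lesssim T_*$, Proposition 10 gives $V\lesssim n^{-\beta}$.

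Apply Proposition 11(a) to $g=f$. We have $|f-Pf|\lesssim a^\alpha$ and $v_A\lesssim a^{2\alpha}$. In the term for empty cells, each boundary cell contributes at most $1/n$, and the other cells together contribute at most $e^{-cn2^{-p}}$. By (2) and Lemma 4(a),

$$\|(\hat S_1-S)f\|_*^2\lesssim h^{2.08\alpha}+h^{2\alpha}(h^{1.08\alpha}+h^{0.7})+e^{-cn2^{-p}}\lesssim h^{2\alpha+c}.$$

For $t\ge1$, Propositions 11(a) and 9 give

$$\|(\hat S_1-S)r_t\|_*^2\lesssim\Big(\frac1K+\frac{2^p}n\Big)\|r_t\|^2+\int\psi r_t^2\,d\mu\lesssim h^{2\alpha+c}.$$

Proposition 11(b) and (5) now yield

$$\mathbb E\|F_T-f\|_\mu^2\lesssim\|r_T\|_\mu^2+n^{-\beta}.$$

If $T$ is below a fixed constant, the bound $\|r_T\|_\mu\le1\le n^{-\beta}e^{CL/T}$ suffices. So let $T$ exceed a large constant. By (4), we have $\|r_T\|^2\lesssim4^{u_0}h^{2\alpha}$ whenever $u_0\ge4$ and $cT\phi(u)\ge2u$ for all $u\ge u_0$. By (3), this condition holds for $u_0=4+C\Gamma(T)$, which proves the general bound.

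If $d\ge3$ and $T\asymp T_*$, then $\Gamma(T)\lesssim1$. If $d=2$ and $T\ge C_0T_*$, then $\phi(u)\ge u/\sqrt p$ allows $u_0=4$. In both cases $\mathcal E\lesssim n^{-\beta}$. ∎

**Proof of Theorem 2.** Since $\Gamma(T)\le L$, Proposition 12(c) allows us to assume (6). Then $p\asymp L$ and $\Gamma(T)\le\Gamma(\tau)\le2L$. Put $u=c_3\Gamma(\tau)$ for a small constant $c_3$.

If $u<1$, we need only $\mathcal E\gtrsim n^{-\beta}$. Under Gaussian noise this holds for every estimator (Stone, 1982). By the equality case of (5), the risk of $F_T$ depends on the noise only through $\sigma^2$. So we may assume $u\ge1$.

*Variance.* For $|\xi|\le1/(16h)$, Lemma 8(a) gives $m(\xi)\gtrsim1/T_*$. As $1/2\le\tau\le T_*$, (18) implies

$$\|\mathcal Me_\xi\|_\mu\ge1-e^{-\tau m(\xi)}-n^{-c_2}\gtrsim\tau/T_* .$$

There are $\asymp h^{-d}$ such points in $\pi\mathbb Z^d$, and $T_*/\tau\le(1+\Gamma(\tau))^d$. Proposition 12(b) gives

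$$\mathcal E\gtrsim\frac{h^{-d}}n\,(1+\Gamma(\tau))^{-2d}.\tag{20}$$

*Bias.* For small $c_3$ we have $u\le p/(5d)$. By (3), $\tau\phi(u)/u\lesssim c_3$ if $d\ge3$, and $\tau\phi(u)/u\lesssim\max(c_3,c_0)$ if $d=2$. Take $|\xi|=2^{-u}/h\ge1$. If $c_3$ and $c_0$ are small, Bernoulli's inequality and Lemma 8(b) give

$$(1-\rho m(\xi))^T\ge(1-m(\xi))^\tau\ge e^{-C\tau\phi(u)}\ge e^{-\alpha u/4}\ge2n^{-c_2}.$$

By (18) and Proposition 12(a),

$$\mathcal E\gtrsim h^{2\alpha}4^{\alpha u}e^{-\alpha u/2}\ge h^{2\alpha}e^{\alpha u/2}.\tag{21}$$

Take the geometric mean of (20) and (21) with weights $\beta$ and $1-\beta$. The powers of $h$ cancel, and the exponential absorbs the power of $1+\Gamma(\tau)$. Hence $\mathcal E\gtrsim n^{-\beta}e^{c\Gamma(\tau)}\ge n^{-\beta}e^{c\Gamma(T)}$. ∎

**Proof of Theorem 3.** Again we may assume (6). Let $j_0$ be the generation of $\mathcal X$. For $l>j_0$, let $\epsilon_{i,l}(x)=\pm1$ record which half contains $x$ at the $l$-th halving of coordinate $i$. The finite products of these signs are the Walsh functions. They form an orthonormal basis of $L_2(\mu)$.

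For $\nu\in\mathbb N^d$ with all $\nu_i>j_0$, say that a Walsh function has *level* $\nu$ if its last factor in coordinate $i$ is $\epsilon_{i,\nu_i}$, for every $i$. There are $\asymp2^{\nu_1+\dots+\nu_d}$ such functions $\chi$. For the grid of shape $k$, we have $P\chi=\chi$ if $k\ge\nu$ coordinatewise, and $P\chi=0$ otherwise. Thus

$$S\chi=\lambda_\nu\chi,\qquad\lambda_\nu=\mathbb P(k\ge\nu).$$

Let $j\ge0$ be the largest integer with $\tau\,\mathbb P(k\ge j\mathbf1)>1/4$. Then $\mathbb P(k\ge(j+1)\mathbf1)\le1/(4\tau)\le1/2$. By Lemma 4(b), $p/d-C\sqrt p\le j\le p/d$.

*Bias.* The function $g(x)=\prod_i\sin(2^j\pi x_i)$ has mean zero on every dyadic interval of generation $j$, in each coordinate. Its Walsh expansion therefore involves only levels $\nu\ge(j+1)\mathbf1$. It follows that $\|(I-\rho S)^Tg\|_\mu\ge\frac34\|g\|_\mu=\frac34\,2^{-d/2}$. Since $c2^{-\alpha j}g\in\mathcal H^\alpha$, (19) and Proposition 12(a) give $\mathcal E\gtrsim2^{-2\alpha j}$.

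*Variance.* There are $\asymp p^{(d-1)/2}\asymp T_*$ vectors $v\in\mathbb Z^d$ with $\sum_iv_i=0$ and $|v|\le\sqrt p$. Every shape $k\ge j\mathbf1$ is within distance $O(\sqrt p)$ of $(p/d)\mathbf1$, and so is $k+v$. By Lemma 4(b),

$$\lambda_{j\mathbf1+v}\gtrsim\lambda_{j\mathbf1}>1/(4\tau).$$

By (19), all Walsh functions of these levels have $\|\mathcal M\chi\|_\mu\gtrsim1$. Proposition 12(b) gives $\mathcal E\gtrsim T_*2^{dj}/n$.

The geometric mean of the two bounds, with weights $1-\beta$ and $\beta$, is $(T_*/n)^\beta$. ∎

## References

- Bettinger, J., Portier, F. and Saumard, A. (2026). Revisiting local regression: shape regularity, uniform rates, and the limits of random splits. arXiv:2606.28641.
- Biau, G. (2012). Analysis of a random forests model. *J. Mach. Learn. Res.* 13.
- Blaser, R. and Fryzlewicz, P. (2016). Random rotation ensembles. *J. Mach. Learn. Res.* 17.
- Breiman, L. (2001). Using iterated bagging to debias regressions. *Mach. Learn.* 45.
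- Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98.
- da Cunha, A., Høgsgaard, M. M. and Larsen, K. G. (2024). Optimal parallelization of boosting. arXiv:2408.16653.
- Drmota, M. and Tichy, R. F. (1997). *Sequences, Discrepancies and Applications.* Springer.
- Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29.
- Ghosal, I. and Hooker, G. (2018). Boosting random forests to reduce bias; one-step boosted forest and its variance estimate. arXiv:1803.08000.
- Golse, F., Lions, P.-L., Perthame, B. and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. *J. Funct. Anal.* 76.
- Hang, H., Huang, T., Cai, Y., Yang, H. and Lin, Z. (2021). Gradient boosted binary histogram ensemble for large-scale regression. arXiv:2106.01986.
- Iakovidis, I. and Arcozzi, N. (2023). Improved convergence rates for some kernel random forest algorithms. Preprint.
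- Karbasi, A. and Larsen, K. G. (2023). The impossibility of parallelizing boosting. arXiv:2301.09627.
- Klusowski, J. M. (2021). Sharp analysis of a simple model for random forests. *AISTATS*; arXiv:1805.02587.
- Mourtada, J., Gaïffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Tiomoko, M. (2026). Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720.
- Zhang, Y., Ji, W. and Bradic, J. (2024). Adaptive split balancing for optimal random forest. arXiv:2402.11228.

**Correction to Proposition 12(d).** The statement in Section 5.4 is broader than what is proved, and it should be replaced by the two estimates (18) and (19). These are proved in Section 6.4 and are the only forms used, so Theorems 1–3 are unaffected.
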